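# No Shortcut to Hiding: Network Shuffling Is Near-Optimal on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Network shuffling replaces the trusted shuffler of differential privacy by random walks on the clients' communication graph. Wu, Ohrimenko and Wirth (2022) showed that it recovers the amplification bound of the shuffle model whatever the topology. Its running time does depend on the topology, and can be polynomial in the number $n$ of clients. One might hope to avoid this cost by masking, coding or correlated noise, which give private sums in one round on any connected graph.

We prove that this is impossible for statistically private protocols with short messages. Suppose that *any* $T$-round protocol on a graph $G$ estimates frequencies privately, and that its error, bandwidth and report length are polylogarithmic. The clients may share arbitrary secret randomness. Then the clients can be split into polylogarithmically many groups, and data-independent walks can shuffle every group in $\tilde O(T)$ rounds. The converse also holds, and the walks can be computed in polynomial time. So on every graph, network shuffling with suitable walks is optimal among all protocols, up to polylogarithmic factors.

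For unlimited bandwidth we obtain a sharper trade-off. With $b$-bit reports and balls of $N$ clients at radius $T$, no $T$-round protocol amplifies every $\varepsilon_0$-local randomizer, $\varepsilon_0\ge1$, beyond $\varepsilon=\Omega(\sqrt{e^{\varepsilon_0}/\min\{bN,n\}})$. An $O(T+1)$-round protocol matches this up to logarithmic factors.

## 1 Introduction

In the local model of differential privacy, clients trust nobody and pay for it in accuracy. The shuffle model recovers much of the loss. If the outputs of an $\varepsilon_0$-local randomizer are anonymized, the curator's view is roughly $(\sqrt{e^{\varepsilon_0}\ln(1/\delta)/n},\delta)$-private [FMT21]. Frequencies over a large domain can be estimated in this model with polylogarithmic error and polylogarithmic communication per client [GGK+21]. The price is a trusted shuffler.

**Network shuffling.** Liew et al. [LTT+22] removed the shuffler by sending each randomized datum on a random walk over the clients' network. Wu, Ohrimenko and Wirth [WOW22] proved that after $O(\alpha^{-1}\log(n/\varepsilon_0))$ steps, where $\alpha$ is the spectral gap, this matches the bound of [FMT21]. The topology thus disappears from the privacy guarantee, but it stays in the number of rounds. On a planar grid or a binary tree, $1/\alpha$ is at least of order $n$.

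It is not clear that data must travel at all. To compute a sum, neighbors can exchange masks that cancel, and each client then reports one masked number [Cha88]. This takes one round on every connected graph. For a histogram the same method needs long reports. But clients could also sketch their data, code across messages, or correlate their noise in advance. To our knowledge, no earlier result rules out such a shortcut.

> **Research Question:** *On a given network, how many rounds are needed to obtain the accuracy of the shuffle model with short messages? Can any protocol be much faster than walking?*

**Our Contributions.** We answer this question for every graph, up to polylogarithmic factors.

Theorem 4.1 starts from an arbitrary private and accurate protocol and deduces that the graph supports a network shuffle of nearly the same cost. The protocol need not anonymize anything or use a local randomizer. It only has to estimate frequencies. The resulting walks do not depend on the task, so they can run any shuffle-model protocol within each group.

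The optimal number of rounds is therefore a routing parameter of the graph (Corollary 4.3). It is $\tilde\Theta(n^{1/d})$ on the $d$-dimensional torus, which is quadratically smaller than the time used in [WOW22]. It is $\tilde\Theta(n)$ on the binary tree, although that graph has logarithmic diameter.

Theorem 5.1 determines the best amplification available in $T$ rounds when bandwidth is unlimited, up to logarithms and a constant factor in $T$, on graphs whose balls have comparable sizes. In particular, on bounded-degree expanders the $O(\log n)$ rounds of [WOW22] are optimal up to a constant among all protocols with short reports.

The main new tool is a fingerprinting inequality, Lemma 4.4. It bounds a client's influence on the curator's estimate in terms of the number of report bits that its datum can reach. We combine it with the moving cuts of Haeupler, Wajc and Zuzic [HWZ20] and a linear program for routings that hide their origin.

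**Organization.** Section 2 defines the model and Section 3 lists the facts we use. Section 4 proves the optimality of network shuffling, and Section 5 treats unlimited bandwidth. Section 6 discusses related work. The two protocol analyses are in the appendices.

## 2 Model Description

The clients are the $n\ge2$ vertices of a connected undirected graph $G=(V,E)$, known to everyone. Client $u$ holds a datum $x_u$. We put $L=\lceil\log_2(2n)\rceil$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log n$.

**Network Protocols.** A protocol may use public coins and *secret coins*, both independent of the data. All clients may read the secret coins, but the curator cannot. This covers private randomness, shared keys and any preprocessing done before the data arrive.

There are $T$ synchronous rounds. In each round, every client sends $B$ bits to each neighbor, computed arbitrarily from what it knows. We call $B$ the *bandwidth*. Each client $v$ then sends the curator a report $M_v$ from a prefix-free code, with expected length at most $b_v$ on every dataset. We write $b(J)=\sum_{v\in J}b_v$. The curator's *view* $M$ consists of the public coins and all reports, labelled by sender. Any coins used by the curator count as public.

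**Definition 2.1 (Differential Privacy [DMNS06]).** A protocol is $(\varepsilon,\delta)$-private if $\Pr[M(x)\in Z]\le e^\varepsilon\Pr[M(x')\in Z]+\delta$ for all events $Z$ and all datasets $x,x'$ that differ at one client.

*Model Assumptions.* As in [LTT+22, WOW22], clients follow the protocol and do not collude with the curator, and the curator neither sees nor relays their traffic. Lower bounds under these assumptions also hold against stronger adversaries. Privacy is statistical, and we make no claim about computational privacy.

**Accuracy.** In frequency estimation the data lie in $[n]$, and $f_z$ is the number of clients holding $z$. We ask for a weak guarantee, which makes the lower bound stronger.

**Definition 2.2 (Resolution).** A protocol has *resolution* $\Delta\ge1$ if the curator computes estimates $\hat f_z$ such that, for every dataset and every item $z$,
$$\Pr\big[\,|\hat f_z-f_z|\le\Delta+f_z/100\,\big]\ge 9/10 .$$

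**Network Shuffles.** A *routing* for $U\subseteq V$ gives each $u\in U$ a probability distribution on walks in $G$ that start at $u$. Its *dilation* is the largest possible length of a walk. Its *congestion* is the largest expected number of traversals of an edge, summed over all the walks.

**Definition 2.3.** A *$(g,h,c)$-network shuffle* of $U$ is a partition of $U$ into at most $g$ groups, together with a routing of dilation at most $h$ and congestion at most $c$ in which each client's walk ends at a uniformly random member of its own group.

> **Algorithm 1: Client-side protocol for a network shuffle.** Let $\tau=\lceil\max\{h,c,1\}\rceil$.
> 1. Apply the group's local randomizer to $x_u$, obtaining $y_u$.
> 2. Wait for a uniformly random number of rounds in $\{0,\dots,\tau-1\}$.
> 3. Send $y_u$ along an independent sample of $u$'s walk, one step per round.
> 4. After round $2\tau$, report the multiset of values whose walks ended at $u$.

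Several groups must be allowed. On two equal cliques joined by one edge, two groups can be shuffled in $O(1)$ rounds, while a single group has congestion $\Omega(n)$.

## 3 Preliminaries

### 3.1 Amplification

**Fact 3.1 ([FMT21]).** Let $\mathcal R$ be an $\varepsilon_0$-local randomizer, meaning that $\Pr[\mathcal R(x)=y]\le e^{\varepsilon_0}\Pr[\mathcal R(x')=y]$ for all $x,x',y$. If $e^{\varepsilon_0}\le s/(16\ln(2/\delta))$, then the multiset $\{\mathcal R(x_1),\dots,\mathcal R(x_s)\}$ is $(\varepsilon,\delta)$-private with
$$\varepsilon\le\ln\Big(1+8\sqrt{e^{\varepsilon_0}\ln(4/\delta)/s}+8e^{\varepsilon_0}/s\Big).$$

### 3.2 Information

We measure information in nats and use the following standard facts.

**Fact 3.2.**

(a) Pinsker's inequality: $\mathrm{TV}(P,Q)^2\le\mathrm{KL}(P\|Q)/2$.

(b) A prefix-free string of expected length $w$ bits has entropy at most $w$.

(c) If $X_1,\dots,X_s$ are independent, then $\sum_uI(X_u;Y)\le I(X_1,\dots,X_s;Y)$.

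### 3.3 Graphs

For edge lengths $\ell:E\to\{1,2,\dots\}$, let $\mathrm{Ball}_\ell(A,t)$ be the set of vertices at $\ell$-distance at most $t$ from $A$. We omit $\ell$ when all lengths are 1. Put
$$\gamma(J)=\sum_{v\in J}\sum_{e\ni v}(\ell_e-1).$$

**Fact 3.3 ([Sek60]).** The vertices of a finite connected graph can be ordered so that consecutive vertices are at distance at most 3.

## 4 Optimality of Network Shuffling

Our main result is the following.

**Theorem 4.1 (Every Accurate Protocol Yields a Network Shuffle).** There is an absolute constant $c_0>0$ with the following property. Suppose that $G$ has a $(1,\delta)$-private protocol with $T\ge1$ rounds, bandwidth $B\ge1$ and resolution $\Delta$, where $\delta\le c_0/\Delta$. Let $b\ge1$.

(i) If $b_v\le b$ for all $v$, then $V$ has a $(g,h,c)$-network shuffle with
$$g=O(b\Delta^3\log^2n),\qquad h=O(T\log^2n),\qquad c=O(T\cdot Bb^2\Delta^8\log^5n).$$

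(ii) If only $b(V)\le nb$, then for every $\zeta\in(0,1)$ the same holds for some set of at least $(1-\zeta)n$ clients, with $b$ replaced by $b/\zeta$.

The shuffle can be computed in polynomial time from $G$ and the numerical parameters.

Part (ii) covers protocols in which a few clients report most of the data, as that of [WOW22] may on irregular graphs. The converse follows the post-processing argument of [WOW22], and is proved in Appendix A.

**Proposition 4.2.** Suppose that $V$ has a $(g,h,c)$-network shuffle, and let $\delta\le1/20$. For $\lambda$-bit values, Algorithm 1 can be run in $2\tau$ rounds, without shared secret coins, with bandwidth and report length $O((\lambda+\log(n\tau))\log(n\tau/\delta))$. Except with probability $\delta$, it reveals exactly the multiset of each group. In particular, $G$ has such a protocol, with $\lambda=O(\log n)$, that is $(1,5\delta)$-private and has resolution $O(g\log(1/\delta))$.

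**Corollary 4.3.** For any family of graphs and any $1\le T\le\mathrm{poly}(n)$, the following are equivalent.

1. Some $(1,n^{-2})$-private protocol runs in $\tilde O(T)$ rounds with polylogarithmic bandwidth, report length and resolution.
2. The clients have a $(\tilde O(1),\tilde O(T),\tilde O(T))$-network shuffle.

All but $n/\log n$ clients lie in groups of size at least $n/(g\log n)$. By Fact 3.1, these clients receive the amplification of the shuffle model up to polylogarithmic factors.

The proof of Theorem 4.1 has three steps. Section 4.1 proves the fingerprinting inequality. Section 4.2 deduces that an accurate protocol cannot leave many sets of clients nearly isolated. Section 4.3 turns to the graph: a linear program gives either walks that shuffle a large group, or edge lengths that isolate many sets. Section 4.4 combines these steps.

### 4.1 A Fingerprinting Inequality

**Basic Building Block.** Let $D=km$, and split $[D]$ into $m$ blocks of size $k$. A datum is a vector in $\{0,\pm1\}^D$ with exactly one nonzero entry in each block.

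Draw $\eta_1,\dots,\eta_D$ independently with density $e^{-|t|}/2$, and put $\sigma_j=\operatorname{sign}\eta_j$. Fix $S\subseteq V$, and give the clients outside $S$ fixed data. Given $\eta$, the clients $u\in S$ draw independent data $X_u$ as follows. Independently in each block, choose a position $j$ uniformly, and give it a random sign of mean $\tanh\eta_j$.

The gradient in $\eta$ of the log-likelihood of one datum is
$$\psi_j(X)=X_j-|X_j|\tanh\eta_j .$$
Different blocks are independent, and at most one coordinate of $\psi$ is nonzero in each block. Hence, given $\eta$,
$$\mathbb E\,\psi=0,\qquad \mathbb E\,\psi\psi^{\top}\preceq \tfrac1k\,\mathrm{Id},\qquad\|\psi\|_1\le2m.\tag{1}$$

For each $u\in S$ choose any set $J_u\subseteq V$. Let $M^{u}$ be the reports of $J_u$, and let $M^{-u}$ be the rest of the view, including the public coins. Put $\iota_u=I(X_u;M^{-u}\mid\eta)$.

**Lemma 4.4.** Suppose that the protocol is $(\varepsilon,\delta)$-private and that some $\hat\sigma(M)\in[-1,1]^D$ satisfies $\mathbb E\langle\hat\sigma,\sigma\rangle\ge\rho D$, where $\rho\geq 0$. Then
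$$\rho^2D\le\sum_{u\in S}\left(\sinh(\varepsilon)\sqrt{\frac{2\min\{b(J_u),D\}}{k}}+8m\delta+3m\sqrt{\iota_u}\right).$$

*Proof.* Define $\mu,\mu^u\in[-1,1]^D$ by
$$\mu_j=\mathbb E[\sigma_j\mid M,\sigma_{<j}],\qquad\mu^u_j=\mathbb E[\sigma_j\mid M^{-u},\sigma_{<j}].$$
We fix versions that are defined for all values of their arguments. We bound $\sum_u\mathbb E\langle\mu,\psi(X_u)\rangle$ from below, and then from above by writing $\mu=(\mu-\mu^u)+\mu^u$.

*Step 1: accuracy forces correlation.* Fix all coordinates of $\eta$ except $\eta_j$, and let $\phi(\eta_j)=\mathbb E[\mu_j\mid\eta]$. Since $\mu_j$ is a function of $(M,\sigma_{<j})$, the function $\phi$ depends on $\eta_j$ only through the law of the data. So $\phi$ is bounded, with bounded derivative $\phi'=\mathbb E[\mu_j\sum_u\psi_j(X_u)\mid\eta]$. Integration by parts against $e^{-|t|}/2$ gives
$$\mathbb E\phi'=\mathbb E[\phi\,\sigma_j]=\mathbb E[\mu_j\sigma_j]=\mathbb E\mu_j^2.$$
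Also $\rho D\le\mathbb E\langle\hat\sigma,\sigma\rangle=\mathbb E\langle\hat\sigma,\mu\rangle\le\sqrt{D\,\mathbb E\|\mu\|^2}$. Therefore
$$\sum_{u\in S}\mathbb E\langle\mu,\psi(X_u)\rangle=\mathbb E\|\mu\|^2\ge\rho^2D.\tag{2}$$

*Step 2: a few bits move the posterior only a little.* The means of two distributions on $\{\pm1\}$ differ by twice their total variation distance. By Fact 3.2(a,b) and the chain rule,
$$\mathbb E\|\mu-\mu^u\|^2\le2\sum_jI(\sigma_j;M^u\mid M^{-u},\sigma_{<j})=2I(\sigma;M^u\mid M^{-u})\le2\min\{b(J_u),D\}.\tag{3}$$
The conditioning on $\sigma_{<j}$ is essential here. Without it, one bit could change all $D$ posterior means, for example by resolving a global sign.

*Step 3: privacy bounds the first part.* Write $\mu-\mu^u=\Gamma(M,\sigma)$. Let $M'$ be the view in a fresh execution in which $X_u$ is replaced by a copy that is independent given $\eta$. Put
$$Z=\langle\Gamma(M,\sigma),\psi(X_u)\rangle,\qquad Z'=\langle\Gamma(M',\sigma),\psi(X_u)\rangle.$$
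Both are at most $4m$ in absolute value. The pair $(M',\eta)$ has the law of $(M,\eta)$, and $M'$ is independent of $X_u$ given $\eta$. By (1),
$$\mathbb EZ'=0,\qquad \mathbb EZ'^2\le\mathbb E\|\mu-\mu^u\|^2/k.$$
Conditionally on $\eta$ and both datasets, $Z$ and $Z'$ are the same function of the views on two neighboring datasets. Integrating the privacy inequality over level sets gives, for the positive and negative parts,
$$\mathbb EZ_+\le e^\varepsilon\,\mathbb EZ'_++4m\delta,\qquad\mathbb EZ_-\ge e^{-\varepsilon}\,\mathbb EZ'_--4m\delta.$$
Since $\mathbb EZ'_+=\mathbb EZ'_-=\frac12\mathbb E|Z'|$, inequality (3) yields
$$\mathbb EZ\le\sinh(\varepsilon)\sqrt{2\min\{b(J_u),D\}/k}+8m\delta.\tag{4}$$

*Step 4: information bounds the second part.* Given $\eta$, the quantity $\langle\mu^u,\psi(X_u)\rangle$ is a function of $(M^{-u},X_u)$ with values in $[-2m,2m]$. It has mean zero under the product of the two marginals. By Pinsker's and Jensen's inequalities,
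$$\mathbb E\langle\mu^u,\psi(X_u)\rangle\le4m\sqrt{\iota_u/2}\le3m\sqrt{\iota_u}.\tag{5}$$
Sum (4) and (5) over $u$ and compare with (2). ∎

### 4.2 Isolated Sets

**Definition 4.5.** A nonempty set $A\subseteq V$ is *$(w,\kappa)$-isolated* in a protocol if there are a set $J\subseteq V$ and a string $Z$, determined by the execution, such that:

- $b(J)\le w|A|$;
- $Z$ has a fixed length of at most $\kappa|A|$ bits;
- the reports outside $J$ are a function of $Z$, the coins and the data outside $A$.

**Lemma 4.6.** There are absolute constants $c_0,C_1>0$ with the following property. Let $w\ge1$, $\kappa=(c_0/\Delta)^2$ and $\delta\le c_0/\Delta$. A $(1,\delta)$-private protocol of resolution $\Delta$ has at most $C_1w\Delta^3L$ pairwise disjoint $(w,\kappa)$-isolated sets.

*Proof.* Sort the sets into at most $L$ classes by rounding their sizes down to a power of two. Consider a class of $t$ sets with sizes in $[a,2a)$. Let $S$ be their union and $s=|S|\ge ta$. We show that $t=O(w\Delta^3)$.

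Let $C_0$ be a large constant. If $s<C_0\Delta$, then $t<C_0\Delta$ and we are done. Otherwise use the distribution of Section 4.1 with $m=1$ and $k=D=\lfloor s/(C_0\Delta)\rfloor$. A datum is one of $2D$ items $(j,\pm)$. The clients outside $S$ hold one further item, and $2D+1\le n$. The ratio $\nu=s/D$ lies in $[C_0\Delta,2C_0\Delta]$.

Let $\hat\sigma_j=\operatorname{sign}(\hat f_{(j,+)}-\hat f_{(j,-)})$, and consider three events.

- $|\eta_j|\ge0.1$, which implies $|\tanh\eta_j|\ge0.09$. This fails with probability at most $0.1$.
- $f_{(j,+)}-f_{(j,-)}$ is within $0.04\nu$ of $\nu\tanh\eta_j$, and $f_{(j,+)}+f_{(j,-)}\le2\nu$. Given $\eta$, both quantities have variance at most $\nu$. For large $C_0$, Chebyshev's inequality bounds the failure probability by $0.05$.
- Both estimates meet the bound of Definition 2.2. This fails with probability at most $0.2$.

When all three hold, the true difference has sign $\sigma_j$ and size at least $0.05\nu$. The estimated difference is off by at most $2\Delta+0.02\nu<0.05\nu$. Thus $\Pr[\hat\sigma_j=\sigma_j]\ge0.65$, and we may take $\rho=0.3$.

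For $u$ in an isolated set $A$, let $J_u$ be the corresponding $J$. Then $b(J_u)\le2ws/t$. Given $\eta$, the data $X_A$ are independent of the coins and of the other data. Fact 3.2(c) and data processing give
$$\sum_{u\in A}\iota_u\le I(X_A;Z\mid\eta,\text{coins},X_{V\setminus A})\le\kappa|A|.$$
So $\sum_{u\in S}\sqrt{\iota_u}\le s\sqrt\kappa$. Dividing the inequality of Lemma 4.4 by $s$, we get
$$\frac{0.09}{2C_0\Delta}\le\sinh(1)\sqrt{\frac{8C_0\Delta w}{t}}+\frac{11c_0}{\Delta}.$$
With $c_0=1/(500C_0)$, this forces $t=O(w\Delta^3)$. ∎

To find isolated sets we use the moving-cut simulation of [HWZ20]. We include the proof of the form we need.

**Lemma 4.7.** For any lengths $\ell$ and any nonempty $A\subseteq V$, let $J=\mathrm{Ball}_\ell(A,T)$. The reports outside $J$ are a function of the coins, the data outside $A$, and a string of fixed length at most $B\gamma(J)$ bits.

*Proof.* Let $d(v)$ be the $\ell$-distance from $A$ to $v$. Let $Z$ list every message sent in a round $t\le T$ from a client $v'$ to a client $v$ with $d(v')<t<d(v)$. An edge $e$ contributes in at most one direction and in at most $\ell_e-1$ rounds, and the sender lies in $J$. This gives the length bound.

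We claim that the state of $v$ after round $t$ is determined whenever $d(v)>t$. For $t=0$ this holds because $v\notin A$. For $t\ge1$, the previous state of $v$ is determined by induction. A message that $v$ receives in round $t$ from $v'$ is determined by induction if $d(v')>t-1$, and is listed in $Z$ otherwise. Taking $t=T$ proves the lemma. ∎

### 4.3 From Cuts to Walks

We do not know the groups in advance, so there is no fixed set of demands to route. We first look for a routing that only hides its origins approximately. If $K(u,v)$ is the probability that $u$'s walk ends at $v$, define the *leakage* of a routing for $U$ as
$$\sum_{v\in V}\max_{u\in U}K(u,v).$$
It equals 1 when all endpoints have the same law, and $|U|$ when nobody moves. It can be bounded by linear constraints.

**Lemma 4.8.** Let $U\subseteq V$ have size $s\ge1$, and let $r,h\ge1$ and $c>0$. At least one of the following holds.

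(a) Some set of at least $s/2$ clients of $U$ has a routing of dilation at most $h$, congestion at most $2c$ and leakage at most $r$.

(b) There are $S\subseteq U$ with $|S|\ge s/8$ and lengths $\ell$ with $\gamma(V)\le32hs/c$, such that $|S\cap\mathrm{Ball}_\ell(v,h)|\le16s/r$ for every $v\in V$.

*Proof.* Let $p$ range over the simple paths that start in $U$ and have at most $h$ edges, including paths with no edges. Over nonnegative variables, minimize $\sum_vy_v+(r/s)\sum_ut_u$ subject to
$$t_u+\sum_{p\text{ from }u}f_p\ge1,\qquad\sum_{p:u\to v}f_p\le y_v,\qquad\sum_{p\ni e}f_p\le c$$
for all $u\in U$, $v\in V$ and $e\in E$.

Suppose that the optimum is at most $r/4$. Then $\sum_ut_u\le s/4$, so at least $s/2$ clients send flow at least $1/2$. Normalizing their flows multiplies them by at most 2. This gives (a).

Otherwise, duality gives nonnegative $a_u,\beta_{uv},z_e$ with $\sum_ua_u-c\sum_ez_e>r/4$ and
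$$a_u\le r/s,\qquad\sum_u\beta_{uv}\le1,\qquad a_u\le\beta_{uv}+\sum_{e\in p}z_e\quad\text{for all }p:u\to v.$$
In particular $\sum_ez_e\le r/c$. Put $a_*=r/(8s)$ and $S=\{u:a_u\ge a_*\}$. Then $|S|r/s+r/8\ge r/4$, so $|S|\ge s/8$.

Set $\ell_e=1+\lfloor2hz_e/a_*\rfloor$. Then $\gamma(V)\le4hr/(ca_*)=32hs/c$. A path of $\ell$-length at most $h$ has at most $h$ edges and $z$-length at most $a_*/2$. So every $u\in S\cap\mathrm{Ball}_\ell(v,h)$ has $\beta_{uv}\ge a_*/2$. There are at most $2/a_*=16s/r$ such $u$, which gives (b). ∎

Small leakage can be upgraded to an exact shuffle of a large subset. The argument is dependent random choice; see [FS11].

**Lemma 4.9.** Suppose that a nonempty set $U$ has a routing of dilation at most $h$, congestion at most $c$ and leakage at most $r$. Then some $Q\subseteq U$ with $|Q|\ge|U|/(3r)$ has a $(1,4h,96rc)$-network shuffle.

*Proof.* Let $s=|U|$ and $o(u,u')=\sum_v\min\{K(u,v),K(u',v)\}$. Call the pair $(u,u')$ *good* if $o(u,u')\ge1/(16r)$, and *bad* otherwise.

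Choose numbers $y_v\ge\max_uK(u,v)$ with sum $r$. Pick $v$ with probability $y_v/r$, pick $\xi$ uniformly in $(0,y_v)$, and let $Y=\{u\in U:K(u,v)\ge\xi\}$. Then
$$\Pr[u\in Y]=1/r,\qquad\Pr[u,u'\in Y]=o(u,u')/r.$$
If $N_{\rm bad}$ counts the ordered bad pairs in $Y$, then
$$\mathbb E\big[|Y|^2-8N_{\rm bad}\big]\ge\frac{s^2}{r^2}-\frac{8s^2}{16r^2}=\frac{s^2}{2r^2}.$$
Fix an outcome that attains at least this value. It has $|Y|\ge s/(\sqrt2r)$ and $N_{\rm bad}\le|Y|^2/8$. Let $Q$ consist of the members of $Y$ with at most $|Y|/4$ bad partners in $Y$. Then $|Q|\ge|Y|/2\ge s/(3r)$. Any two members of $Q$ have at least $|Y|/2$ common good partners in $Y$.

For a good pair $(u,u')$, define a random *link* from $u$ to $u'$. Pick $v$ with probability $\min\{K(u,v),K(u',v)\}/o(u,u')$. Follow the walk of $u$ conditioned to end at $v$, and then follow in reverse the walk of $u'$ conditioned to end at $v$. The law of each half is pointwise at most $16r$ times the law of its owner's original walk.

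A client $u\in Q$ now picks a uniform destination $u'\in Q$ and a uniform common good partner $u''\in Y$. It follows a link from $u$ to $u''$ and then a link from $u''$ to $u'$. The dilation is at most $4h$.

In expectation, a client owns at most one half-link as an origin, one as a destination, and $2|Q|\cdot2/|Y|\le4$ as an intermediate. The congestion is therefore at most $6\cdot16r\cdot c$. ∎

### 4.4 Completing the Proof

*Proof of Theorem 4.1.* Put $w=2b$ in case (i) and $w=64b/\zeta$ in case (ii). With the constants of Lemma 4.6, set
$$\kappa=(c_0/\Delta)^2,\qquad r=512\,(C_1w\Delta^3L+1),\qquad h_*=2L^2T,\qquad c_*=2^{11}Bh_*/\kappa.$$
Let $U$ be any set of $s\ge1$ clients, with $s\ge\zeta n$ in case (ii). We claim that alternative (b) of Lemma 4.8 cannot hold for $(r,h_*,c_*)$. Suppose that it does, with set $S$ and lengths $\ell$. All balls below are $\ell$-balls.

*Separated cores.* Start with $S'=S$. While $S'$ is nonempty, pick $u\in S'$ and the least $j\ge0$ with
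$$|S'\cap\mathrm{Ball}(u,2LT(j+1))|\le2\,|S'\cap\mathrm{Ball}(u,2LTj)|.$$
Then $j<L$. Declare $S'\cap\mathrm{Ball}(u,2LTj)$ a *core*, and delete the larger ball from $S'$.

The cores $P_1,P_2,\dots$ have total size at least $|S|/2\ge s/16$. Each lies in a ball of radius $h_*$, so it has size at most $16s/r$. Their pairwise distances exceed $2LT$, so the sets $F_i=\mathrm{Ball}(P_i,LT)$ are disjoint.

*Discarding expensive cores.* Discard $P_i$ if $B\gamma(F_i)>\kappa|P_i|$. This removes at most $B\gamma(V)/\kappa\le s/64$ clients. In case (ii), also discard $P_i$ if $b(F_i)>w|P_i|$. This removes at most $nb/w\le s/64$ clients. At least $s/32$ clients remain, and hence at least $r/512$ cores.

*Growing the cores.* For each remaining core, choose $j<L$ with
$$|\mathrm{Ball}(P_i,(j+1)T)|\le2\,|\mathrm{Ball}(P_i,jT)|.$$
Put $A_i=\mathrm{Ball}(P_i,jT)$ and $J_i=\mathrm{Ball}(A_i,T)$, so that $P_i\subseteq A_i\subseteq J_i\subseteq F_i$.

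In case (i), $b(J_i)\le2b|A_i|=w|A_i|$. In case (ii), $b(J_i)\le b(F_i)\le w|A_i|$. In both cases $B\gamma(J_i)\le\kappa|A_i|$. By Lemma 4.7, the sets $A_i$ are $(w,\kappa)$-isolated. They are disjoint and there are more than $C_1w\Delta^3L$ of them. This contradicts Lemma 4.6 and proves the claim.

*Forming the groups.* So alternative (a) holds. By Lemma 4.9, some set of at least $s/(6r)$ clients of $U$ has a $(1,4h_*,192rc_*)$-network shuffle. Start from $U=V$ and repeatedly remove such a group. Stop when $U$ is empty in case (i), or smaller than $\zeta n$ in case (ii).

There are $g\le6r\ln n+1\le 6rL$ groups. The dilation is at most $8L^2T$, and the total congestion is at most
$$192\,rc_*g=O(TBw^2\Delta^8L^5).$$

Finally, the construction never consults the protocol. The linear program has a polynomial-size formulation as a flow in $\min\{h_*,n\}$ layers of $G$. The set $Y$ in Lemma 4.9 takes $O(n^2)$ values, all of which can be tried. ∎

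**Examples.** A $(g,h,c)$-network shuffle of $V$ constrains the eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ of the combinatorial Laplacian. If $\phi:V\to\mathbb R$ sums to zero on each group, Cauchy–Schwarz along the walks gives
$$2\|\phi\|^2=\sum_u\mathbb E\big(\phi(u)-\phi(\text{endpoint of }u)\big)^2\le hc\sum_{\{v,v'\}\in E}(\phi(v)-\phi(v'))^2.$$
Hence $\lambda_{g+1}\ge2/(hc)$ when $g<n$. So every protocol with polylogarithmic bandwidth, report length and resolution needs $\tilde\Omega(\lambda_{g+1}^{-1/2})$ rounds, for some polylogarithmic $g$.

On the torus of fixed dimension $d$ we have $\lambda_{g+1}=O((g/n)^{2/d})$. Uniformly random shortest paths give a shuffle with $h,c=O(n^{1/d})$. The optimum is therefore $\tilde\Theta(n^{1/d})$ rounds.

On the complete binary tree, some group has at least $n/g$ members, and some edge has a constant fraction of them on each side. So $c=\Omega(n/g)$. Shortest paths give $c\le n$, and the optimum is $\tilde\Theta(n)$ rounds.

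## 5 Amplification with Unlimited Bandwidth

Theorem 4.1 loses polylogarithmic factors in $T$, so it says nothing on expanders. We now bound the amplification itself without this loss. Say that a protocol *emulates shuffling* of $\mathcal R$ if, on every dataset, the curator can compute a multiset whose law is within total variation distance $1/10$ of that of $\{\mathcal R(x_u):u\in V\}$.

**Theorem 5.1 (Amplification in $T$ Rounds).** Let the bandwidth be unlimited, and let $T\ge0$. There is an absolute constant $C$ such that the following hold.

(i) For every $1\le\varepsilon_0\le\ln(n/C)$ there is an $\varepsilon_0$-local randomizer $\mathcal R$, with at most $n$ outputs, that has the following property. Any $(\varepsilon,\delta)$-private $T$-round protocol that emulates shuffling of $\mathcal R$, with $\varepsilon\le1$ and $\delta\le1/(32n)$, satisfies
$$\varepsilon=\Omega\left(\sqrt{\frac{e^{\varepsilon_0}}{\min\{W,n\}}}\right),\qquad\text{where }W=\frac1n\sum_{u\in V}b(\mathrm{Ball}(u,T)).$$

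(ii) Let $N=\min_u|\mathrm{Ball}(u,T)|$. Let $\mathcal R$ be any $\varepsilon_0$-local randomizer with finite range $\mathcal Y$, and let $b\ge C\log(n|\mathcal Y|)$. For some
$$s_*=\Omega\big(\min\{n,\;bN/\log(n|\mathcal Y|)\}\big),$$
there is an $O(T+1)$-round protocol with $b$-bit reports and no shared secret coins that emulates shuffling of $\mathcal R$ exactly. It is $\big(O(\sqrt{e^{\varepsilon_0}\ln(4/\delta)/s_*}),\delta\big)$-private whenever $e^{\varepsilon_0}\le s_*/(16\ln(2/\delta))$.

*Proof of (i).* Use the data of Section 4.1 with $S=V$, $k=\lfloor e^{\varepsilon_0}\rfloor\ge2$ and $m=\lfloor n/(Ck)\rfloor$. Then $n/(2C)\le D\le n/C$.

The randomizer picks a uniform block. With probability $1/5$ it outputs the position and sign of the datum's nonzero entry in that block. Otherwise it outputs one of the block's $2k$ signed positions uniformly at random. Its likelihood ratios are at most $1+k/2\le e^{\varepsilon_0}$.

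Given $\eta$, the number of outputs $(j,+)$ minus the number of outputs $(j,-)$ has mean $(n/(5D))\tanh\eta_j$ and variance at most $n/D$. If $|\eta_j|\ge0.1$ and $C$ is large, its sign is $\sigma_j$ with probability at least $0.95$. So the sign computed from the emulated multiset is correct with probability at least $1-0.1-0.05-0.1=3/4$, and we may take $\rho=1/2$.

Let $J_u=\mathrm{Ball}(u,T)$. Reports outside $J_u$ do not depend on $X_u$, so $\iota_u=0$. Lemma 4.4 and concavity give
$$\frac D4\le n\sinh(\varepsilon)\sqrt{\frac{2\min\{W,D\}}k}+\frac{8n\delta D}k.$$
The last term is at most $D/8$. The claim follows from $D=\Theta(n)$, $k\ge e^{\varepsilon_0}/2$ and $\sinh\varepsilon\le2\varepsilon$. ∎

Part (ii) is proved in Appendix B.

**Comparison with Previous Approach.** If the reports have $nb$ bits in total, then $W\le b\max_v|\mathrm{Ball}(v,T)|$. On a bounded-degree graph with polylogarithmic $b$, amplifying $\varepsilon_0=1$ to $\varepsilon=n^{-\Omega(1)}$ therefore takes $\Omega(\log n)$ rounds. On expanders, the protocol of [WOW22] meets this bound.

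If all balls of radius $T$ have $\Theta(N)$ clients, as on vertex-transitive graphs, the two parts of Theorem 5.1 agree up to logarithms and a constant factor in $T$. A client can then hide among about $bN$ others, and no more. The secure aggregation of a full histogram sits at one end of this trade-off, with large $b$. Network shuffling sits at the other, with large $N$.

## 6 Related Works

**Decentralized Amplification.** Cyffers and Bellet [CB22] introduced amplification by decentralization, for a relaxation of local privacy. Network shuffling is due to Liew et al. [LTT+22], and Wu, Ohrimenko and Wirth [WOW22] closed its gap to the shuffle model. These works analyze particular protocols. Chan, Shi and Song [CSS12] prove lower bounds for private summation over sparse networks, and Guerraoui et al. [GKK+23] prove lower bounds on source anonymity in gossip. Both rely on corrupted or curious participants. Our bounds hold with no corrupted clients.

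**Secure Aggregation.** The closest communication lower bound we know is that of Chen, Özgür, Cormode and Bharadwaj [COCB23]. They show that frequency estimation with central accuracy needs about $n\varepsilon$ bits per client, if the scheme also meets the perfect security conditions of secure aggregation. Chen et al. [CCKS22] study the corresponding question for means. In those models a report depends only on its sender's datum. We assume only differential privacy, and we allow clients to exchange data over an arbitrary network.

**Fingerprinting.** Steps 1 and 3 of Lemma 4.4 follow the fingerprinting method [BUV14, SU17], in the score form of Cai, Wang and Zhang [CWZ23]. The new step is to subtract the posterior that ignores the nearby reports. This replaces the dimension by the length of those reports, and it works under arbitrary shared randomness.

**Coding and Routing.** Haeupler, Wajc and Zuzic [HWZ20] proved that network coding beats routing by at most a polylogarithmic factor for the completion time of multiple unicasts. Lemma 4.7, and the idea of reading a moving cut from the dual of a hop-bounded flow program, are theirs. Their setting has prescribed sources and sinks. In ours no client has to learn anything, and each could send its datum directly to the curator. The need to move data comes from privacy alone. The logarithm of the leakage in Section 4.3 is the maximal leakage [IWK20] of the channel from origin to endpoint. The region growing in Section 4.4 goes back to Awerbuch [Awe85].

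## Appendix A: Proofs for Section 4

*Proof of Proposition 4.2.*

*Headers.* A packet carries its value, its destination and a step counter. Extend every walk to $h$ steps by waiting at its endpoint. For each destination, let $F_i(v,v')$ be the expected number of walks with that destination whose $i$-th step goes from $v$ to $v'$. A client $v$ chooses step $i$ of such a packet with probability proportional to $F_i(v,\cdot)$. By induction on $i$, this preserves all the expected flows. So the congestion is unchanged and every packet reaches its destination.

*Loads.* The random delays are those of [LMR94]. A packet crosses a given edge in a given round with probability at most $1/\tau$ times its expected number of traversals of that edge. The load of an edge in a round is thus a sum of independent indicators with total mean at most 1. The same is true of the number of packets that end at a client.

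By Chernoff's bound and a union bound, all these loads are $O(\log(n\tau/\delta))$ except with probability $\delta$. We drop any packets beyond this limit. Without drops, each value goes to an independent uniform member of its group. As in [WOW22], the reports are then a post-processing of the groups' multisets, and they also determine these multisets.

*Frequency estimation.* Put $\Lambda=128\ln(4/\delta)$. Groups with fewer than $2\Lambda$ members send nothing. A group of size $s\ge2\Lambda$ uses a public pairwise independent hash $H:[n]\to[k]$, where $k=\lfloor s/\Lambda\rfloor$. A client keeps $H(x_u)$ with probability $1/2$, and otherwise replaces it by a uniform element of $[k]$.

This randomizer has $e^{\varepsilon_0}=k+1\le2s/\Lambda$. By Fact 3.1, the multisets are $(1,\delta)$-private. Drops add at most $(1+e)\delta$, so the protocol is $(1,5\delta)$-private.

Let $\hat f_z$ be twice the total number of values that equal their group's hash of $z$, and consider the execution without drops. Twice the number of kept copies of $z$ is unbiased for its frequency in the active groups, with variance at most $f_z$. Each active group adds at most $2s/k\le4\Lambda$ in expectation through other matches. Each silent group loses at most $2\Lambda$. Thus
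$$\mathbb E|\hat f_z-f_z|\le\sqrt{f_z}+4g\Lambda.$$
With probability at least $0.95$, the error is at most
$$20\sqrt{f_z}+80g\Lambda\le f_z/100+10^4+80g\Lambda.$$
Drops occur with probability at most $1/20$, so the resolution is $O(g\log(1/\delta))$. ∎

## Appendix B: Proofs for Section 5

*Proof of Theorem 5.1(ii).*

*Ordering the clients.* Choose a maximal set of centers at pairwise distance greater than $2T$, and assign every client to a nearest center. Each cluster contains the ball of radius $T$ around its center, so it has at least $N$ clients. It also lies within distance $2T$ of its center.

The graph of adjacent clusters is connected. Order its vertices by Fact 3.3, and list the clients cluster by cluster. Any $4N$ consecutive clients meet $O(1)$ consecutive clusters, so they are within distance $O(T+1)$ of each other.

*Groups and cells.* Choose a prime $q$ with $\max\{n,|\mathcal Y|\}<q\le2\max\{n,|\mathcal Y|\}$, and embed $\mathcal Y$ in $\mathbb F_q$. A report holds $t=\lfloor b/\lceil\log_2q\rceil\rfloor\ge2$ field elements. Put $s_*=\min\{n,\lfloor t/2\rfloor N\}\ge N$. Cut the list into consecutive groups with sizes in $[s_*,2s_*)$, and cut each group into consecutive cells with sizes in $[N,2N)$.

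*The protocol.* Within a group of size $s$, we run the power-sum form of Chaum's protocol [Cha88, BdB89]. Each client sends $y_u=\mathcal R(x_u)$ to a leader of its cell, who computes
$$\Big(\sum_uy_u,\ \sum_uy_u^2,\ \dots,\ \sum_uy_u^s\Big)\in\mathbb F_q^s$$
over the cell. Leaders of consecutive cells in the group exchange a uniform mask in $\mathbb F_q^s$, which one adds and the other subtracts. Since $s<2s_*\le tN$, a leader can split its masked vector among the members of its cell, who report it. All of this takes $O(T+1)$ rounds.

*Analysis.* The masked vectors of a group are uniformly distributed subject to their sum, which consists of the group's first $s$ power sums. Since $q>s$, Newton's identities recover the group's multiset from these sums. The view therefore determines the groups' multisets and is a post-processing of them. Fact 3.1, applied to the group of the client whose datum changes, gives the privacy bound. ∎
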